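# The First-Order Redundancy–Distortion Trade-off of Almost Lossless Universal Coding for Envelope Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva and Piantanida showed that memoryless sources on a countably infinite alphabet can be coded universally once a vanishing Hamming distortion is tolerated. We determine how much redundancy, measured against the entropy, such a distortion can save. For every summable envelope of infinite support, we find the optimal trade-off over all prefix codes, up to a term negligible against the lossless minimax redundancy $R_n$. The trade-off is a Legendre transform of a sum of Poisson channel capacities. For regular envelopes, which include exponential and power laws, it is linear: $t$ expected errors in a block of length $n$ reduce the redundancy to $(R_n-t\ln n)_++o(R_n)$ nats.

We then construct a single sequence of codes whose redundancy is $O(\ln\ln n)$ per block on all finite-entropy memoryless sources. It makes at most $(1+o(1))R_n/\ln n$ expected errors on every regular envelope family, and at most $(k-1)/2+o(1)$ on a fixed alphabet of $k$ letters. Both figures are optimal, even among codes with negligible redundancy on that one family only. An example shows that regularity cannot be dropped from this statement. Our encoders use a private coin to round fractional numbers of errors.

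**Index Terms.** Universal source coding, countably infinite alphabets, almost lossless coding, envelope distributions, information radius, entropy estimation.

## I. Introduction

A lossless code that serves a whole family $\Lambda$ of sources pays for not knowing which source is active. The least worst-case overhead on a block of $n$ letters is, up to rounding, the information radius $R^+(\Lambda^n)$ [2]. For memoryless sources on $k$ letters it is $\frac{k-1}{2}\ln n+O(1)$, and Rissanen [3] showed that most sources pay this price. On a countably infinite alphabet the radius is infinite, and no code is even weakly universal [4], [5]. This led to the study of envelope families [6]. Their radius is of order $\ln^2 n$ for exponential envelopes [6], [7], and of order $n^{1/\alpha}$ for power laws of exponent $\alpha$ [8], [9].

Silva and Piantanida [1], following Han's weak variable-length coding [10], took another route. They let the decoder get a vanishing fraction of the letters wrong. They proved that the redundancy per letter can then vanish uniformly over all finite-entropy memoryless sources.

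They also observed that distortion can help on families that are already compressible. That analysis concerns two-stage codes, which truncate the alphabet letter by letter and then code losslessly. It gives conditions under which the redundancy of the second stage is negligible against the lossless radius, or equivalent to it. Two questions remain.

1. What is the best trade-off between redundancy and distortion among *all* codes?
2. How small can the distortion be for a code whose redundancy is small on *all* memoryless sources?

Related work covers other regimes. For a known source, the Hamming rate-distortion function is given by Erokhin's formula [11], [12]. On a fixed finite alphabet, it suggests that a small number $t$ of errors saves about $t\ln(n/t)$ nats. Under a block error criterion, the savings for a known source are found in [13]. Beirami and Fekri [14] show that a block error probability $O(1/n)$ changes the maximin redundancy of a parametric family by only $O(1)$. Universal coding at a fixed positive distortion, measured against the rate-distortion function, is studied in [15], [16]. To our knowledge, neither question above has been answered in the literature.

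### A. Contributions

Theorem 1 answers the first question, to first order, for every summable envelope of infinite support. No regularity is assumed. For regular envelopes (Definition 3), it says that each error is worth $\ln n$ nats until the whole radius is paid. For heavier tails the trade-off can be strictly convex. Two-stage codes can be far from optimal. To make the redundancy of an exponential family negligible they need distortion $n^{-o(1)}$, whereas the optimal distortion is of order $(\ln n)/n$.

Theorem 2 converts any lossless code into an almost lossless one with redundancy $O(\ln\ln n)$ on all finite-entropy memoryless sources. Under a mild tail condition, the errors on each source are bounded through the redundancy that the original code had on that source.

Theorem 3 uses this to answer the second question for regular envelopes and finite alphabets. One sequence of codes makes the optimal number of errors on all these families at once. On a finite alphabet, this number is half an error per parameter. Proposition 1 shows that the same cannot hold for all summable envelopes.

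Several tools are borrowed. The reduction of envelope families to Poisson counts is due to Acharya *et al.* [8] and, for expected redundancy, to Ben-Hamou *et al.* [9]. Covering type classes goes back to Berger [17], and we use the covering bound of Lovász [18]. The converse rests on a lossy Kraft inequality in the spirit of Kontoyiannis and Zhang [19]. Correcting the bias of an entropy estimate by polynomial approximation is an idea of Paninski [20], developed in [21], [22].

### B. Organization of the Paper

Section II gives definitions and the lossless facts that we need. Sections III, IV and V present the three theorems, and Section VI concludes. Section VII contains the main proofs, and the Appendix contains the supporting ones.

### C. Basic Notation

The alphabet is $\mathcal X=\{1,2,\dots\}$, and $[k]=\{1,\dots,k\}$. We write $\mathcal P_H$ for the probabilities on $\mathcal X$ of finite entropy, and $\mathcal P_k$ for those supported on $[k]$. A family $\Lambda\subset\mathcal P_H$ is *tight* if $\sup_{\mu\in\Lambda}\mu(\mathcal X\setminus[k])\to0$ as $k\to\infty$.

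Entropies, divergences and code lengths are in nats. The Hamming distance is $d_H$, and $z_+=\max\{z,0\}$. Asymptotic terms may depend on the family under study, but not on the source within it. Throughout, $n$ is taken large enough.

## II. Preliminaries

### A. Almost Lossless Codes

**Definition 1.** A code of length $n$ consists of a prefix-free set of binary words, an encoder from $\mathcal X^n$ to this set, and a decoder back to $\mathcal X^n$. The encoder may use private randomness. For $X^n\sim\mu^n$, let $L$ be the codeword length and $Y^n$ the reconstruction. Put
$$\mathrm{red}(\mu)=\mathbb E L-nH(\mu),\qquad \mathrm{err}(\mu)=\mathbb E\, d_H(X^n,Y^n).$$
The *redundancy–distortion function* of $\Lambda\subset\mathcal P_H$ is
$$\rho_n(\Lambda,t)=\inf\Big\{\sup_{\mu\in\Lambda}\mathrm{red}(\mu)_+\ :\ \sup_{\mu\in\Lambda}\mathrm{err}(\mu)\le t\Big\},$$
where the infimum is over all codes of length $n$.

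Both quantities are per block, so the distortion is $\mathrm{err}(\mu)/n$. In these terms, [1, Th. 4] gives codes with $\sup_{\mathcal P_H}\mathrm{red}=o(n)$ and $\mathrm{err}(\mu)=o(n)$ for each $\mu$. The lossless counterpart of $\rho_n$ is
$$R^+(\Lambda^n)=\inf_Q\sup_{\mu\in\Lambda}D(\mu^n\|Q).$$

### B. Envelope Families and Poisson Capacities

**Definition 2.** An *envelope* is a non-increasing function $f:\mathcal X\to(0,1]$ with $1<\sum_af(a)<\infty$. Its family is
$$\Lambda_f=\{\mu\in\mathcal P_H:\mu(a)\le f(a)\text{ for all }a\}.$$

When only one envelope is considered, monotonicity amounts to relabeling the letters.

**Definition 3.** An envelope is *regular* if there are $\alpha>1$ and $K<\infty$ such that $f(a')\le K(a/a')^\alpha f(a)$ whenever $a\le a'$.

Let
$$c(\lambda)=\min_w\max_{0\le z\le\lambda}D(\mathrm{Poi}(z)\|w).$$
By the redundancy–capacity theorem, this is the capacity of the Poisson channel with inputs in $[0,\lambda]$. Given an envelope, set
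$$C_n(s)=\sum_{a:\,f(a)\ge e^{-s}}c(nf(a)),\qquad C_n=C_n(\infty),\qquad M_n=\sum_a\min\{1,nf(a)\}.$$
The following facts are essentially contained in [8], [9]. The Appendix gives a proof.

**Lemma 1.**

i) The function $c$ is non-decreasing, and $(1-e^{-\lambda})/e\le c(\lambda)\le\lambda/e$. Also $c(v\lambda)\le v\,c(\lambda)$ for $v\ge1$, and $c(\lambda)=\frac12\ln\lambda+O(1)$ as $\lambda\to\infty$.

ii) $M_n\le5C_n$, $C_n/\ln n\to\infty$, and $C_n=o(n)$.

iii) $R^+(\Lambda_f^n)\sim C_n$. Moreover, there is an integer $l$, depending only on $f$, such that for all $k\ge l$,
$$R^+\big((\Lambda_f\cap\mathcal P_k)^n\big)\ge\sum_{a\le k}c(nf(a))-l\,c(n).\tag{1}$$

## III. The Trade-off for Summable Envelope Families

**Theorem 1 (Redundancy–distortion function).** For every envelope $f$, uniformly in $t\ge0$,
$$\rho_n(\Lambda_f,t)=\Phi_n(t)+o(C_n),\qquad\text{where}\quad \Phi_n(t)=\sup_{s\ge\ln n}\big(C_n(s)-st\big)_+ .$$
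For integer $t$, the upper bound is achieved by a deterministic code that makes at most $t$ errors on every sequence.

**Corollary 1.** If $f$ is regular then, uniformly in $t\ge0$,
$$\rho_n(\Lambda_f,t)=\big(R^+(\Lambda_f^n)-t\ln n\big)_++o\big(R^+(\Lambda_f^n)\big).$$

Section VII-B contains the proofs. Some comments follow.

1) The parameter $s$ measures how far into the tail the least favorable sources reach. Rarer letters add redundancy, but they also make errors more valuable, because suppressing a letter of probability $e^{-s}$ saves about $s$ nats. The supremum balances these effects.

2) For a regular envelope, the redundancy becomes negligible at $t\sim C_n/\ln n$. This critical number of errors is asymptotic to
$$\frac{\ln n}{4\alpha}\qquad\text{for }f(a)=\min\{1,Ke^{-\alpha a}\},$$
$$\frac{(Kn)^{1/\alpha}}{\ln n}\int_0^\infty c(v^{-\alpha})\,dv\qquad\text{for }f(a)=\min\{1,Ka^{-\alpha}\}.$$
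In the second case, an error is worth more than the finite-alphabet value $\ln(n/t)\sim(1-1/\alpha)\ln n$.

3) The trade-off need not be linear. Let $f_*(1)=1$ and $f_*(a)=\min\{1,1/(a\ln^2a)\}$ for $a\ge2$. The $O(n/\ln^{3/2}n)$ letters with $nf_*(a)\ge(\ln n)^{-1/2}$ contribute $O(n\ln\ln n/\ln^{3/2}n)$ to $C_n$. For the others, $c(nf_*(a))\sim nf_*(a)/e$. Since the values of $f_*$ below $e^{-s}$ sum to $(1+o(1))/s$,
$$C_n(s)=\frac ne\Big(\frac1{\ln n}-\frac1s\Big)+o\Big(\frac n{\ln n}\Big).$$
Hence $\rho_n(\Lambda_{f_*},\zeta C_n/\ln n)/C_n\to(1-2\sqrt\zeta)_+$ for each $\zeta\ge0$.

4) Suppose that a two-stage code has distortion at most $n^{-\eta}$ on an exponential family, for a fixed $\eta>0$. Its first stage must then preserve every letter with $f(a)>n^{-\eta}$. The code is therefore lossless on $\mathcal P_k$ for some $k$ of order $\ln n$. By (1), its redundancy is at least of order $\ln^2n$. In contrast, Corollary 1 gives redundancy $o(\ln^2n)$ at distortion $(\ln n)/(4\alpha n)$.

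## IV. Exchanging Redundancy for Errors

The code of Theorem 1 knows $f$ and promises no redundancy bound outside $\Lambda_f$. We now ask, as in [1], for a bound that holds on all of $\mathcal P_H$.

Let $\psi(\lambda)=\lambda\ln(1+1/\lambda)$, which increases from $0$ to $1$. Define
$$\beta_n(\mu,\delta)=\sum_a\psi(n\mu(a))\Big(\delta+\mathbf 1\{n\mu(a)\notin[\delta,1/\delta]\}\Big).$$

**Theorem 2 (Exchange).** There is a sequence $\delta_n\to0$ with the following property. For any probabilities $Q_n$ on $\mathcal X^n$, there are codes such that:

i) $\sup_{\mu\in\mathcal P_H}\mathrm{red}(\mu)\le2\ln\ln n+O(1)$.

ii) $\mathrm{err}(\mu)/n\to0$ uniformly on every tight family, and in particular for every $\mu\in\mathcal P_H$.

iii) If $\Lambda$ is tight and $\sup_{\mu\in\Lambda}\mu(a)=O(a^{-\eta})$ for some $\eta>0$, then uniformly in $\mu\in\Lambda$,
$$\mathrm{err}(\mu)\le(1+o(1))\,\frac{D(\mu^n\|Q_n)+\beta_n(\mu,\delta_n)}{\ln n}+o(1).$$

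Section VII-C contains the proof. The encoder can be made deterministic at the cost of one more error.

The construction reverses a remark in [1], where code length is used to estimate entropy. Here the encoder first computes an estimate of $nH(\mu)$ that is never biased upward. It then makes just enough errors to fit its description into that many nats. The term $\beta_n$ bounds the loss due to estimation. The plug-in estimate would lose a term of the same order as the radius of a power-law family, so a bias correction is needed to reach the sharp constant.

## V. An Optimal Almost Lossless Universal Code

**Theorem 3 (Optimal distortion).** There is one sequence of codes that satisfies i) and ii) of Theorem 2 and also
$$\sup_{\mu\in\Lambda_f}\mathrm{err}(\mu)\le(1+o(1))\frac{R^+(\Lambda_f^n)}{\ln n}\quad\text{for every regular envelope }f,\tag{2}$$
$$\sup_{\mu\in\mathcal P_k}\mathrm{err}(\mu)\le\frac{k-1}2+o(1)\quad\text{for every fixed }k\ge2.\tag{3}$$

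Conversely, fix a regular $f$ and $k\ge2$, and consider any sequence of codes.

i) If $\sup_{\Lambda_f}\mathrm{red}\le o(R^+(\Lambda_f^n))$, then $\sup_{\Lambda_f}\mathrm{err}\ge(1-o(1))R^+(\Lambda_f^n)/\ln n$.

ii) For each $\epsilon>0$, the set of $\mu\in\mathcal P_k$ with
$$\mathrm{err}(\mu)+\frac{\mathrm{red}(\mu)}{\ln n}\le\frac{k-1}2-\epsilon$$
has Lebesgue measure tending to zero. In particular, (3) cannot be improved when $\sup_{\mathcal P_k}\mathrm{red}\le o(\ln n)$.

Section VII-D contains the proof. Thus, to first order, it costs nothing in distortion to be ignorant of a regular envelope, or to guarantee small redundancy outside its family. The envelope $f_*$ of Section III behaves differently.

**Proposition 1.** If $\sup_{\mathcal P_H}\mathrm{red}\le o(n)$, then
$$\sup_{\mu\in\Lambda_{f_*}}\mathrm{err}(\mu)\ge\Big(\frac1{32}-o(1)\Big)\frac n{\ln n}.$$

This is proved in Section VII-E. Since $R^+(\Lambda_{f_*}^n)/\ln n\sim n/(e\ln^2n)$, the bound (2) fails for $f_*$ by a factor of order $\ln n$.

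## VI. Summary and Concluding Remarks

We have found the first-order redundancy–distortion function of every summable envelope family of infinite support. We have also given an almost lossless universal code whose distortion is optimal on all regular envelope families and all fixed finite alphabets.

As in [1], redundancy is measured against the entropy. The results show how the savings from lossy reproduction can pay for universality. They do not determine the redundancy relative to the rate-distortion function. They are asymptotic, and we make no claim of computational efficiency. Second-order terms and sources with memory are not treated.

## VII. Proofs of the Main Results

### A. Preliminaries

Put
$$m=\lceil\ln n\rceil,\qquad\gamma_n=\ln n-4\ln m,\qquad n'=n+n^{2/3}.$$
The type of $x\in\mathcal X^n$ is its vector of letter counts $\tau=(N_a)$, and $T_\tau$ is the set of sequences of that type. The *mode* $b$ is the smallest most frequent letter. We call $\tau$ *good* if $b\le m$ and $N_b\ge n/m$. Let
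$$\kappa(\tau)=\sum_{a\ne b}\min\{N_a,m\}.$$
The next three lemmas are proved in the Appendix.

**Lemma 2.** For any probabilities $w_a$, $a\in\mathcal X$, on the non-negative integers, there is a probability $Q$ on $\mathcal X^n$ such that, for all $\mu$,
$$D(\mu^n\|Q)\le(1+o(1))\sum_aD(\mathrm{Poi}(n'\mu(a))\|w_a).$$
The $o(1)$ term depends only on $n$.

**Lemma 3.** For every code, every $k$ and every $s>0$, there is a probability $Q$ on $[k]^n$ such that, for all $\mu\in\mathcal P_k$,
$$D(\mu^n\|Q)\le\mathrm{red}(\mu)+s\,\mathrm{err}(\mu)+nke^{-s}.$$

**Lemma 4.**

i) Let $\tau$ be good and let $0\le u\le\kappa(\tau)$ be an integer. There is a set $\mathcal C(\tau,u)\subset\mathcal X^n$ such that every $x\in T_\tau$ is within distance $u$ of it, and
$$\ln|\mathcal C(\tau,u)|\le\ln|T_\tau|-u\gamma_n.$$

ii) Uniformly on a tight family, the probability that the type of $X^n$ is not good is exponentially small in $n$.

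We also use the Efron–Stein inequality [23, Th. 3.1] in the following form. If $U$ is a function of $X^n$ and each $U_i$ is a function of $(X_j)_{j\ne i}$, then $\mathrm{Var}\,U\le\sum_i\mathbb E(U-U_i)^2$. Taking $U_i$ to be $U$ computed with $X_i$ deleted gives
$$\mathrm{Var}\sum_a\xi_a(N_a)\le\sum_a\mathbb E\big[N_a(\xi_a(N_a)-\xi_a(N_a-1))^2\big].\tag{4}$$

### B. Theorem 1

Let $t_n=\lceil C_n/\ln n\rceil$. We have $\Phi_n(t)=0$ for $t\ge t_n$, and $\rho_n$ is non-negative and non-increasing in $t$. So it suffices to treat $t\le t_n$. Call a letter *deep* if $f(a)<1/n$.

#### 1) Converse

Fix $s\ge\ln n$, and let $k$ be the last letter with $f(k)\ge e^{-s}$. Then $k\ge l$. Each $a\le k$ contributes at least $ne^{-s}$ to $M_n$, so $nke^{-s}\le M_n$.

Take a code with $\sup_{\Lambda_f}\mathrm{err}\le t$. Apply Lemma 3 with $s+\ln\ln n$ in place of $s$, and then (1):
$$\sup_{\Lambda_f}\mathrm{red}\ge C_n(s)-st-\Big(l\,c(n)+t_n\ln\ln n+\frac{M_n}{\ln n}\Big).$$
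The bracket is $o(C_n)$ by Lemma 1, and it does not depend on $s$ or $t$.

#### 2) Achievability

Fix $\epsilon\in(0,1)$. We assign to each source a depth $s$. We then build a coding distribution that costs about $C_n(s)$ on that source, and a quantizer that saves about $s$ per error.

*The depth of a source.* Each term of $C_n$ is at most $c(n)=o(C_n)$. So we can split $\mathcal X$ greedily into consecutive intervals $I_1,\dots,I_J$, with $J\le2/\epsilon+1$, each contributing at most $\epsilon C_n$ to $C_n$. Call $I_j$ *rich* for $\mu\in\Lambda_f$ if
$$\sum_{a\in I_j}\min\{n\mu(a),m\}\ge4(t_n+m).$$
Let $j(\mu)$ be the index of the last rich interval, or $0$ if there is none. When $j(\mu)\ge1$, put
$$s(\mu)=\max\big\{\ln n,\ -\ln f(\min I_{j(\mu)})\big\}.$$

*The coding distribution.* Let $p_a=\min\{1,n'f(a)\}$. Define a probability $v_a$ by
$$v_a(0)=\frac1{1+\epsilon p_a},\qquad v_a(i)=\frac{\epsilon p_a}{(1+\epsilon p_a)\,i(i+1)}\quad(i\ge1).$$
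For $z=n'\mu(a)$, the law $\mathrm{Poi}(z)$ gives mass at most $\min\{1,z\}\le p_a$ to the positive integers. With Jensen's inequality, this yields
$$D(\mathrm{Poi}(z)\|v_a)\le\epsilon p_a+\min\{1,z\}\ln\frac1\epsilon+2\ln(1+z)\le\epsilon p_a+A\min\{n\mu(a),m\},\tag{5}$$
where $A=4+2\ln(1/\epsilon)$.

For $0\le j\le J$, let $Q^{(j)}$ be given by Lemma 2 with the following $w_a$. On $I_1\cup\dots\cup I_j$, use the minimizer in the definition of $c(n'f(a))$. Elsewhere, use $v_a$. Let $Q$ be the average of $Q^{(0)},\dots,Q^{(J)}$. It has full support, because $Q^{(0)}$ does by its construction.

We bound $D(\mu^n\|Q)$ through $Q^{(j(\mu))}$. We have $\sum_ap_a\le10C_n$, and the intervals after $I_{j(\mu)}$ are not rich. By (5), these intervals cost at most
$$10\epsilon C_n+4AJ(t_n+m)=10\epsilon C_n+o(C_n).$$
The intervals before $I_{j(\mu)}$ cost at most $(n'/n)C_n(s(\mu))$, and $I_{j(\mu)}$ costs at most $(n'/n)\epsilon C_n$. Hence
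$$D(\mu^n\|Q)\le\begin{cases}C_n(s(\mu))+12\epsilon C_n,&j(\mu)\ge1,\\ 12\epsilon C_n,&j(\mu)=0.\end{cases}\tag{6}$$

*The quantizer.* For an integer $0\le u\le t_n$, map a sequence $x$ of type $\tau$ to a description $W_u(x)$ as follows.

(a) If at least $u$ entries of $x$ are deep, remove its $u$ largest entries, breaking ties by position. Let $\sigma$ be the type of the remaining $n-u$ entries. Fill the vacated positions with the mode of $\sigma$ to obtain $y$. Its type $\sigma^+$ is determined by $\sigma$. Set $W_u=(1,\sigma,y)$.

(b) Otherwise, let $\mathcal C_\tau=\mathcal C(\tau,u)$ if $\tau$ is good and $\kappa(\tau)\ge u$, and let $\mathcal C_\tau=T_\tau$ if not. Let $y$ be a point of $\mathcal C_\tau$ nearest to $x$. Set $W_u=(2,\tau,y)$.

In both cases $d_H(x,y)\le u$.

To bound $H(W_u)$ under $\mu$, give a description the weight $\mu^{n-u}(T_\sigma)/|T_{\sigma^+}|$ in case (a), and $\mu^n(T_\tau)/|\mathcal C_\tau|$ in case (b). The weights sum to at most $2$. Let $G(x)$ be the logarithm of the ratio of the weight of $W_u(x)$ to $\mu^n(x)$. Then
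$$H(W_u)\le nH(\mu)-\mathbb EG+\ln2.\tag{7}$$

In case (a), let $N^*\ge1$ be the largest count in $\sigma$. Then $|T_{\sigma^+}|/|T_\sigma|\le(n/N^*)^u$. The removed entries are deep, so
$$G\ge\sum_{i\text{ removed}}\Big(\ln\frac1{f(x_i)}-\ln\frac n{N^*}\Big)\ge0.$$
If $\tau$ is good, then $N^*\ge n/m-t_n\ge n/(2m)$, because $C_n=o(n)$.

In case (b), $G\ge0$ always, and $G\ge u\gamma_n$ if $\tau$ is good and $\kappa(\tau)\ge u$.

Suppose now that $j(\mu)\ge1$. Write $s=s(\mu)$ and $S=\sum_{a\in I_{j(\mu)}}\min\{N_a,m\}$. Since $\min\{N,m\}\ge m(1-(1-1/m)^N)$,
$$\mathbb E\min\{N_a,m\}\ge m\big(1-e^{-n\mu(a)/m}\big)\ge\tfrac12\min\{n\mu(a),m\}.$$
So $\mathbb ES\ge2(t_n+m)$, while (4) gives $\mathrm{Var}\,S\le\mathbb ES$. By Chebyshev's inequality and Lemma 4 ii), with probability $1-o(1)$ the type is good and $S\ge t_n+m$. On this event there are two possibilities.

- If $s>\ln n$, all letters of $I_{j(\mu)}$ are deep, and at least $u$ entries of $x$ lie in $I_{j(\mu)}$. Case (a) applies, and every removed entry has $f(x_i)\le e^{-s}$. So $G\ge u(s-\ln(2m))$.
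- If $s=\ln n$, case (a) gives the same bound. Case (b) gives $G\ge u\gamma_n$, because $\kappa(\tau)\ge S-m\ge u$.

As $G\ge0$ everywhere, we conclude that
$$\mathbb EG\ge(1-o(1))\,us,\tag{8}$$
uniformly in $\mu$ and $u$.

*The code.* Draw $u\in\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$, and announce it with one bit. Send $W_u$ with the Shannon code for the image of $Q$ under $W_u$. The decoder outputs $y$, so $\mathrm{err}(\mu)\le t$. By data processing and (7),
$$\mathrm{red}(\mu)\le D(\mu^n\|Q)-\mathbb EG+3\ln2.$$

If $j(\mu)=0$, this is at most $13\epsilon C_n$. Otherwise, (6) and (8) bound it by
$$C_n(s)-(1-o(1))st+12\epsilon C_n+3\ln2.$$
If $st\le2C_n$, then $o(1)st=o(C_n)$. If $st>2C_n$, the first two terms have a negative sum. In all cases $\mathrm{red}(\mu)\le\Phi_n(t)+13\epsilon C_n$. Since $\epsilon$ is arbitrary, the theorem follows. $\square$

#### 3) Proof of Corollary 1

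Let $\nu$ be the first deep letter. Lemma 1 and regularity give
$$\nu\le M_n+1\le6C_n,\qquad nf(a)\le K(\nu/a)^\alpha\quad(a\ge\nu).\tag{9}$$
Take $s=\ln n+\ln\ln n$ and split the alphabet at $\Gamma\nu$, for a positive integer $\Gamma$. Since $c(\lambda)\le\lambda$,
$$C_n-C_n(s)\le\frac{\Gamma\nu}{\ln n}+\frac{K\nu\,\Gamma^{1-\alpha}}{\alpha-1}.$$
As $\Gamma$ is arbitrary, $C_n-C_n(s)=o(C_n)$. Now use
$$(C_n(s)-st)_+\le\Phi_n(t)\le(C_n-t\ln n)_+,$$
together with $t_n\ln\ln n=o(C_n)$ and Lemma 1 iii). $\square$

### C. Theorem 2

#### 1) A one-sided entropy estimate

**Lemma 5.** For each $\delta\in(0,1)$ there are constants $A_\delta,n_\delta$ and a function $g$ on the non-negative integers, with $g(0)=0$ and $|g|\le A_\delta$, for which the following holds. Define
$$B(x)=\sum_a\Big(N_a\ln\frac n{N_a}+g(N_a)\Big).$$
Then, for all $n\ge n_\delta$ and $\mu\in\mathcal P_H$,
$$\mathbb EB(X^n)\le nH(\mu),\qquad \mathbb E\big(-\ln\mu^n(X^n)-B(X^n)\big)_+\le\beta_n(\mu,\delta)+A_\delta.$$

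*Proof.* For $N\sim\mathrm{Bin}(n,\lambda/n)$ and $N'\sim\mathrm{Bin}(n-1,\lambda/n)$, put
$$\varphi_n(\lambda)=\mathbb E\Big[N\ln\frac N\lambda\Big]=\lambda\,\mathbb E\ln\frac{1+N'}\lambda.$$
Jensen's inequality, applied to each expression, gives $0\le\varphi_n\le\psi$. On compact subsets of $(0,\infty)$, $\varphi_n$ converges uniformly to its Poisson analogue $\varphi$, which is continuous.

Let $\chi$ be continuous with $\mathbf 1_{[\delta,1/\delta]}\le\chi\le\mathbf 1_{[\delta/2,2/\delta]}$, and put $\epsilon=\delta/11$. The functions $e^{-\lambda/2}P(\lambda)$, with $P$ a polynomial, are uniformly dense among the continuous functions on $[0,\infty)$ that vanish at infinity [24]. Approximating $e^{\lambda/2}\chi(\lambda)\varphi(\lambda)/\lambda$, we obtain $P$ with
$$\big|\lambda e^{-\lambda}P(\lambda)-\chi(\lambda)\varphi(\lambda)\big|\le\epsilon\lambda e^{-\lambda/2}\le\epsilon\min\{1,\lambda\}.$$
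Write $\lambda P(\lambda)=\sum_ig_0(i)\lambda^i/i!$. Then $g_0$ has finite support, $g_0(0)=0$, and its mean under $\mathrm{Poi}(\lambda)$ is $\lambda e^{-\lambda}P(\lambda)$.

The total variation distance between $\mathrm{Bin}(n,\lambda/n)$ and $\mathrm{Poi}(\lambda)$ is at most $(\lambda/n)\min\{1,\lambda\}$ [25]. We use this for $\lambda\le\sqrt n$. For $\lambda>\sqrt n$, both laws give uniformly vanishing mass to the support of $g_0$. So, for large $n$ and all $\lambda\in[0,n]$,
$$|\mathbb Eg_0(N)-\chi(\lambda)\varphi_n(\lambda)|\le2\epsilon\min\{1,\lambda\}.$$
Set $g(i)=g_0(i)-4\epsilon\mathbf 1\{i\ge1\}$. Since $\frac12\min\{1,\lambda\}\le\mathbb P(N\ge1)\le\min\{1,\lambda\}$,
$$\chi(\lambda)\varphi_n(\lambda)-6\epsilon\min\{1,\lambda\}\le\mathbb Eg(N)\le\chi(\lambda)\varphi_n(\lambda).\tag{10}$$

For $a$ in the support of $\mu$, let $\lambda_a=n\mu(a)$ and $d_a=N_a\ln(N_a/\lambda_a)-N_a+\lambda_a$. Then $d_a\ge0$, $\mathbb Ed_a=\varphi_n(\lambda_a)$, and
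$$Z:=-\ln\mu^n(X^n)-B(X^n)=\sum_a\big(d_a-g(N_a)\big).$$
By (10), $\mathbb EZ\ge0$. This is the first claim.

For the second, let $\mathcal S=\{a:\lambda_a\in[\delta,1/\delta]\}$ and $M=\sum_a\min\{1,\lambda_a\}$. Write
$$Z=\sum_{a\notin\mathcal S}d_a+U,\qquad U=\sum_{a\in\mathcal S}d_a-\sum_ag(N_a).$$
By (10), $\mathbb EU\le6\epsilon M$.

We bound $\mathrm{Var}\,U$ by (4). The increments of $g$ are bounded and eventually zero, so $g$ contributes at most a constant times $\sum_a\mathbb P(N_a\ge1)\le M$. For $a\in\mathcal S$, the increment of $d_a$ is at most $\ln(1/\delta)+\ln N_a+1$ in absolute value, and $\lambda_a\le1/\delta$. Each such letter therefore contributes a bounded amount, and $|\mathcal S|\le M/\delta$. Thus $\mathrm{Var}\,U\le A'M$, with $A'$ depending only on $\delta$. It follows that
$$\mathbb EZ_+\le\sum_{a\notin\mathcal S}\psi(\lambda_a)+6\epsilon M+\sqrt{A'M}\le\sum_{a\notin\mathcal S}\psi(\lambda_a)+7\epsilon M+\frac{A'}{4\epsilon}.$$
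Finally, $\psi(\lambda)\ge(\ln2)\min\{1,\lambda\}$, so $7\epsilon M\le\delta\sum_a\psi(\lambda_a)$. $\square$

#### 2) The code and its length

Let $\delta_n\to0$ so slowly that eventually $n\ge n_{\delta_n}$ and $A_{\delta_n}\le\ln\ln n$. Let $B$ be the corresponding estimate. If $x$ has type $\tau$ and $k_\tau$ distinct letters, then
$$B(x)\ge\ln|T_\tau|-k_\tau\ln\ln n\ge-\ln\ln n.\tag{11}$$
The last step uses $|T_\tau|\ge n!/(n-k_\tau+1)!\ge(n/e)^{k_\tau-1}$.

Averaging $Q_n$ over permutations of the coordinates does not increase $D(\mu^n\|Q_n)$. So we may assume that $Q_n$ is constant on type classes. Put $\gamma=\gamma_n-\ln2$, and define the deficit
$$\Delta(x)=\big(-\ln Q_n(x)-B(x)\big)_+\in[0,\infty].$$
The negative part of $\ln(\mu^n/Q_n)$ has mean at most $1$. Hence Lemma 5 gives
$$\mathbb E\Delta\le D(\mu^n\|Q_n)+\beta_n(\mu,\delta_n)+\ln\ln n+1.\tag{12}$$

The encoder uses two bits to announce one of three cases.

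*Case 0: $\tau$ is not good.* Nothing more is sent, and the decoder outputs a fixed sequence. By (11), the length is at most $B(x)+\ln\ln n+O(1)$.

*Case 1: $\tau$ is good and $\Delta\le\gamma\kappa(\tau)$.* Round $\Delta/\gamma$ at random to an adjacent integer $u$, preserving the mean. Then $u\le\kappa(\tau)$. Send $\tau$ with the Shannon code for the probabilities $Q_n(T_\tau)$, then $u$ in unary, then the index of a nearest point of $\mathcal C(\tau,u)$. The length is at most $-\ln Q_n(x)-u\gamma+O(1)$. Its mean given $x$ is at most $B(x)+O(1)$.

*Case 2: $\tau$ is good and $\Delta>\gamma\kappa(\tau)$.* Keep a letter $a\ne b$ if $N_a>m$ and $a\le n^{m/2}$. Replace all occurrences of the other letters by $b$. If $j$ letters are kept, the new sequence has a good type $\tau'$ with $\kappa(\tau')=jm$. Send $b$, then $j$ in unary, then the kept letters and their counts. Finally, send the index of a point of $\mathcal C(\tau',jm)$ nearest to the new sequence. The length is at most
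$$\ln m+j\Big[\Big(\frac m2+1\Big)\ln n+\ln2-m\gamma_n\Big]+\ln|T_{\tau'}|+O(1).$$
The bracket is below $-\ln\ln n$. Each of the $k_\tau-1-j$ letters merged into $b$ divides the size of the type class by at least $N_b\ge\ln n$. By (11), the length is therefore at most
$$\ln|T_\tau|-(k_\tau-1)\ln\ln n+\ln m+O(1)\le B(x)+2\ln\ln n+O(1).$$

All these constants are absolute, and $\mathbb EB\le nH(\mu)$. This proves i).

#### 3) The errors

In Case 1, the mean number of errors is at most $\Delta/\gamma\le\kappa(\tau)$. In Case 2, $\kappa(\tau)<\Delta/\gamma$, and there are at most $\kappa(\tau)+F$ errors, where
$$F=\sum_{a>n^{m/2}}N_a\mathbf 1\{N_a>m\}.$$
Therefore
$$\mathrm{err}(\mu)\le\mathbb E\min\{\Delta/\gamma,\kappa(\tau)\}+\mathbb EF+n\,\mathbb P(\tau\text{ is not good}).$$
On a tight family, the last term is $o(1)$ by Lemma 4 ii).

For every $k$, we have $\mathbb E\kappa(\tau)\le km+n\mu(\mathcal X\setminus[k])$. Also $\mathbb EF\le n\mu(\{a>n^{m/2}\})$. This proves ii).

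Under the hypothesis of iii),
$$\mathbb EF\le\sum_{a>n^{m/2}}\mathbb E[N_a(N_a-1)]\le n^2\sup_{a>n^{m/2}}\mu(a)=o(1).$$
Now iii) follows from (12) and $\gamma\sim\ln n$. $\square$

### D. Theorem 3

#### 1) A coding distribution for all regular envelopes

The efficient online code of [9] adapts to regularly varying envelopes within a factor of order $\ln\ln n$. We need the sharp constant but not efficiency, so a mixture over a net of envelopes suffices.

**Lemma 6.** There are probabilities $Q_n$ such that $\sup_{\mu\in\Lambda_f}D(\mu^n\|Q_n)\le(1+o(1))C_n$ for every regular envelope $f$.

*Proof.* Let $\theta=(\epsilon,\alpha,K,\Gamma)$ range over rational $\epsilon\in(0,1)$, rational $\alpha>1$, and positive integers $K,\Gamma$. For an integer $\nu\ge1$, let $\mathcal H(\theta,\nu)$ be the set of functions $h$ on $\mathcal X$ such that:

- $h(a)=2K(\nu/a)^\alpha$ for $a>\Gamma\nu$;
- on $[\Gamma\nu]$, $h$ is non-increasing with values in the grid $\{(1+\epsilon)^i/n:i\ge0\}\cap(0,4n]$.

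The grid has $q=O(\ln n)$ points, so
$$\ln|\mathcal H(\theta,\nu)|\le\ln\binom{\Gamma\nu+q}{q}\le q\ln\big(e(1+\Gamma\nu/q)\big).\tag{13}$$
For each $h$, apply Lemma 2 to the minimizers in the definition of $c(h(a))$. Let $Q_n$ be the mixture of the resulting distributions, with fixed positive weights on $\theta$, weight $1/(\nu(\nu+1))$ on $\nu$, and uniform weights on $\mathcal H(\theta,\nu)$.

Fix a regular $f$ and a rational $\epsilon\in(0,1)$. In Definition 3 we may take $\alpha$ rational and $K$ an integer. Choose $\Gamma$ with $2K\Gamma^{1-\alpha}/(\alpha-1)\le\epsilon$, and let $\nu$ be the first deep letter. On $[\Gamma\nu]$, let $h(a)$ be the least grid point that is at least $n'f(a)$. By (9), $h\ge n'f$ everywhere. By Lemma 1 i),
$$\sum_ac(h(a))\le(1+\epsilon)\frac{n'}nC_n+\frac{\Gamma\nu}n+\epsilon\nu\le(1+7\epsilon+o(1))C_n.$$
The mixture adds $O(\ln n)$ plus the quantity in (13). Both are $o(C_n)$, because $q=o(C_n)$ and $\Gamma\nu=O(C_n)$. Since $\epsilon$ is arbitrary, the lemma follows. $\square$

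#### 2) Achievability

For each $k$, the Krichevsky–Trofimov distribution on $[k]^n$ has redundancy at most $\frac{k-1}2\ln n+O(1)$ on $\mathcal P_k$ [26]. Mix all of these and the distribution of Lemma 6 with fixed positive weights, and apply Theorem 2 to the result.

On $\mathcal P_k$ we have $\beta_n\le2k$, which gives (3).

Now let $f$ be regular. The family $\Lambda_f$ is tight and $f(a)=O(a^{-\alpha})$, so Theorem 2 iii) applies. It remains to show that $\beta_n(\mu,\delta_n)=o(C_n)$ uniformly on $\Lambda_f$. For $z\in(0,\infty]$, put
$$\Psi(z)=\psi(z)+\int_1^\infty\psi\big(\min\{z,Kv^{-\alpha}\}\big)\,dv.$$
Then $\Psi(\infty)<\infty$, and $\Psi(z)\to0$ as $z\to0$ by dominated convergence. By (9),
$$\sum_a\psi(\min\{z,nf(a)\})\le\nu\Psi(z).$$
Also, at most $C_n/c(1/\delta_n)$ letters have $nf(a)>1/\delta_n$. Hence
$$\beta_n(\mu,\delta_n)\le\delta_n\nu\Psi(\infty)+\nu\Psi(\delta_n)+\frac{C_n}{c(1/\delta_n)}=o(C_n).$$
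This proves (2).

#### 3) Converse

Part i) follows from Corollary 1.

For ii), Lemma 3 with $s=\ln n$ gives probabilities $Q_n$ such that, on $\mathcal P_k$,
$$D(\mu^n\|Q_n)\le\mathrm{red}(\mu)+\mathrm{err}(\mu)\ln n+k.$$
Rissanen's theorem [3] states that, for any sequence $Q_n$ and any $\epsilon'>0$, the set of $\mu\in\mathcal P_k$ with $D(\mu^n\|Q_n)\le(\frac{k-1}2-\epsilon')\ln n$ has Lebesgue measure tending to zero. Take $\epsilon'=\epsilon/2$. $\square$

### E. Proposition 1

Let $\mu(a)=f_*(a)$ for $n^{12}<a\le n^{24}$. These letters have total mass $p\sim1/(24\ln n)$. Put the remaining mass on the letter $1$. Then $\mu\in\Lambda_{f_*}$. Let $h_2$ denote the binary entropy function.

Draw $n^3$ independent letters from $\mu(\,\cdot\mid a\ne1)$. Let $\mu'$ be the random source that gives mass $p/n^3$ to each draw and mass $1-p$ to the letter $1$. Always,
$$H(\mu')\le h_2(p)+3p\ln n=\tfrac18+o(1).$$

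A sample from $\mu'^n$ can be generated by selecting $n$ of the draws with replacement, and then replacing each by $1$ with probability $1-p$. With probability at least $1-1/n$, no draw is selected twice. Given this event, and averaging over the draws, the sample has law $\mu^n$. So $\mathbb E\mu'^n\ge(1-1/n)\mu^n$ as measures. Code lengths are non-negative, so the hypothesis applied to $\mu'$ gives
$$\mathbb E_\mu L\le n/8+o(n).$$

Under $\mu$, let $q_i=\mathbb P(X_i=Y_i\ne1)$. Then $q_i\le p$ and $\sum_iq_i\ge np-\mathrm{err}(\mu)$. Under the product of the marginals, the same event has probability at most $n^{-12}$. By data processing, $I(X_i;Y_i)\ge12q_i\ln n-h_2(p)$. Since the $X_i$ are independent,
$$\mathbb E_\mu L\ge I(X^n;Y^n)\ge\sum_iI(X_i;Y_i)\ge\frac n2-12\,\mathrm{err}(\mu)\ln n-o(n).$$
Comparing the two bounds proves the claim. $\square$

## Appendix: Supporting Results

### A. Proof of Lemma 1

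i) Monotonicity is clear. For $z\le\lambda$,
$$D(\mathrm{Poi}(z)\|\mathrm{Poi}(\lambda/e))=z\ln(z/\lambda)+\lambda/e\le\lambda/e.$$
For the lower bound, use input $\lambda$ with probability $1/e$ and input $0$ otherwise. A non-zero output occurs with probability $(1-e^{-\lambda})/e$, and the posterior is then at divergence $1$ from the prior.

The information about a parameter in conditionally i.i.d. observations is concave in their number. Apply this to the increments of a Poisson process with a random rate. The information is then concave in the observation time and zero at time zero, which gives $c(v\lambda)\le v\,c(\lambda)$. The behavior as $\lambda\to\infty$ follows from [8, Lemma 17] and [9, Lemma 11].

ii) By i), $c(\lambda)\ge\frac15\min\{1,\lambda\}$. Each of the infinitely many terms of $C_n$ is asymptotic to $\frac12\ln n$, so $C_n/\ln n\to\infty$. Since $c(nf(a))/n\le f(a)$, dominated convergence gives $C_n=o(n)$.

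iii) Choose $l$ with $\sum_{a\le l}f(a)\ge1\ge\sum_{a>l}f(a)$. For $l<a\le k$, draw the values $n\mu(a)$ independently from capacity-achieving inputs on $[0,nf(a)]$. Spread the remaining mass over $[l]$ in proportion to $f$. Then $\mu\in\Lambda_f\cap\mathcal P_k$.

By concavity in the sample size and Jensen's inequality, $I(\mu;X^n)$ is at least the information in a sample of $\mathrm{Poi}(n)$ size. In that sample the counts are conditionally independent Poisson variables. Its information is thus at least $\sum_{l<a\le k}c(nf(a))$. Since the radius dominates $I(\mu;X^n)$, this proves (1).

Letting $k\to\infty$ gives $R^+(\Lambda_f^n)\ge C_n-O(\ln n)$. Lemma 2 and part i) give $R^+(\Lambda_f^n)\le(1+o(1))C_n$. $\square$

### B. Proof of Lemma 2

Consider the following channel on count vectors. If the total count is finite and at least $n$, arrange the letters in uniformly random order and output the first $n$. Otherwise, output a failure symbol.

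On input $\bigotimes_a\mathrm{Poi}(n'\mu(a))$, the channel succeeds with probability $\pi_n=\mathbb P(\mathrm{Poi}(n')\ge n)\to1$. Given success, its output has law $\mu^n$. Let $Q$ be the output law given success on input $\bigotimes_aw_a$. Data processing and the chain rule give
$$\sum_aD(\mathrm{Poi}(n'\mu(a))\|w_a)\ge\pi_nD(\mu^n\|Q).$$
If success has probability zero under $\bigotimes_aw_a$, the left side is infinite and any $Q$ will do. $\square$

### C. Proof of Lemma 3

Let a codeword $w$ have length $L(w)$ and reconstruction $y(w)$. Define $Q$ on $[k]^n$ to be proportional to
$$\sum_w\exp\big(-L(w)-s\,d_H(x,y(w))\big).$$
By Kraft's inequality, the normalizing constant is at most $(1+ke^{-s})^n\le\exp(nke^{-s})$. So, for every $x$ and $w$,
$$-\ln Q(x)\le L(w)+s\,d_H(x,y(w))+nke^{-s}.$$
Take $w$ to be the encoder's output, average, and subtract $nH(\mu)$. $\square$

### D. Proof of Lemma 4

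i) Choose integers $0\le u_a\le\min\{N_a,m\}$, for $a\ne b$, with sum $u$. Join $x\in T_\tau$ to every $y$ obtained by replacing $u_a$ occurrences of each letter $a$ by $b$. Joined sequences are at distance $u$. All $x$ have the same number of neighbors, and each such $y$ has
$$V=\frac{(N_b+u)!}{N_b!\prod_au_a!}\ge\Big(\frac{N_b}m\Big)^u\ge\Big(\frac n{m^2}\Big)^u$$
neighbors. The neighborhoods of the $y$'s, equally weighted, therefore form a fractional cover of $T_\tau$ of total weight $|T_\tau|/V$.

For sets of size at most $V$, the least cover is at most $1+\ln V$ times the least fractional cover [18]. So some cover has size at most $|T_\tau|(1+\ln V)/V$. The function $V/(1+\ln V)$ is increasing for $V\ge1$, and $1+u\ln(n/m^2)\le(1+m)^u\le m^{2u}$. Hence $V/(1+\ln V)\ge e^{u\gamma_n}$.

ii) By tightness, $p=\inf_{\mu\in\Lambda}\max_a\mu(a)>0$, and there is $k$ with $\sup_{\mu\in\Lambda}\mu(\mathcal X\setminus[k])\le p/4$. By Hoeffding's inequality, with probability at least $1-2e^{-np^2/8}$, some letter occurs at least $3np/4$ times and the letters above $k$ occur at most $np/2$ times in total. Then $b\le k\le m$ and $N_b\ge3np/4\ge n/m$. $\square$

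## References

[1] J. F. Silva and P. Piantanida, "Universal weak variable-length source coding on countably infinite alphabets," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1708.08103.

[2] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[4] J. C. Kieffer, "A unified approach to weak universal source coding," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[5] L. Györfi, I. Páli, and E. C. van der Meulen, "There is no universal source code for an infinite source alphabet," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[6] S. Boucheron, A. Garivier, and E. Gassiat, "Coding on countably infinite alphabets," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] D. Bontemps, "Universal coding on infinite alphabets: Exponentially decreasing envelopes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

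[8] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Universal compression of envelope classes: Tight characterization via Poisson sampling," arXiv:1405.7460, 2014.

[9] A. Ben-Hamou, S. Boucheron, and E. Gassiat, "Pattern coding meets censoring: (Almost) adaptive coding on countable alphabets," arXiv:1608.08367, 2016.

[10] T. S. Han, "Weak variable-length source coding," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[11] V. Erokhin, "ε-entropy of a discrete random variable," *Theory Probab. Appl.*, vol. 3, 1958.

[12] S.-W. Ho and S. Verdú, "On the interplay between conditional entropy and error probability," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[14] A. Beirami and F. Fekri, "Universal compression with side information from a correlated source," arXiv:1901.03625, 2019.

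[15] A. Mahmood and A. B. Wagner, "Minimax rate-distortion," arXiv:2202.04481, 2022.

[16] J. F. Silva and P. Piantanida, "On universal D-semifaithful coding for memoryless sources with infinite alphabets," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[17] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[18] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, 1975.

[19] I. Kontoyiannis and J. Zhang, "Arbitrary source models and Bayesian codebooks in rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[20] L. Paninski, "Estimation of entropy and mutual information," *Neural Comput.*, vol. 15, 2003.

[21] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[22] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

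[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[24] M. H. Stone, "The generalized Weierstrass approximation theorem," *Math. Mag.*, vol. 21, 1948.

[25] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

[26] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, 1981.
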